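# How Many Confounders Can a Deep Neural Network Adjust For? A Sharp Threshold for Inference on General Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on average, quantile and asymmetric least squares treatment effects often uses deep neural networks to adjust for confounders. This paper determines how fast the number $p$ of confounders may grow with the sample size $n$ when the nuisance functions are ReLU networks with $L\ge2$ hidden layers, arbitrary width and bounded $\ell_1$ weights. For confounders that are independent, or linear in independent components, uniformly efficient estimation is possible if and only if $p^{L-1}(\log\log n)^3=o(\log n)$. We also find the exact order of the minimax risk for every $p\le n$. It is attained by an inverse probability weighting estimator that fits one nuisance function, without sample splitting. A weighted bootstrap is valid throughout the efficient range. The impossibility results hold for all estimators, even when the confounders are known to be uniformly distributed.

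## 1 Introduction

Artificial neural networks (ANNs) are attractive in observational studies because they can adjust for many covariates without a sparsity assumption. Chen, Liu, Ma and Zhang (2024), cited below as CLMZ, asked how fast the number $p$ of confounders may grow if general treatment effects (TEs) are to remain efficiently estimable. For one hidden layer they gave sufficient conditions, which allow $p=o(\sqrt{\log n})$ under mixed smoothness. For deeper networks they held $p$ fixed and left the extension open.

We answer the question for every fixed depth $L\ge2$. The model consists of the $\ell_1$-constrained ReLU networks in the supplement of CLMZ, with no restriction on width. It is the multilayer counterpart of the Barron class. Put
$$
\rho_n=\frac{p^{L-1}(\log\log n)^3}{\log n},\qquad \omega_n=\min\{\rho_n^{1/4},\ (\log p)^{1/2}\}.\tag{1.1}
$$
Under a condition on the law of the confounders, Theorem 4 shows that the minimax error for a TE has order $(1+\omega_n)/\sqrt n$. It also shows that efficient estimation is possible exactly when
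$$
p=o\left(\left\{\frac{\log n}{(\log\log n)^3}\right\}^{1/(L-1)}\right).\tag{1.2}
$$
Thus $p=o(\sqrt{\log n})$ is sufficient with two hidden layers and is not sufficient with three or more. When the law of the confounders is unrestricted, (1.2) remains necessary, and $p\le(\log n)^a$ is sufficient for any $a<1/(L-1/2)$.

Existing complexity bounds do not reveal this role of depth. The global Rademacher complexity of the class is at most of order $\sqrt{\log p/n}$, and a fixed depth affects only the constant (Neyshabur et al., 2015; Golowich et al., 2018; see also Barron and Klusowski, 2018). The resulting nuisance rate $(\log p/n)^{1/4}$ just misses the usual requirement $o(n^{-1/4})$. What matters is the radius $\delta$ below which the *local* complexity becomes small. We show that each additional layer multiplies $\log(1/\delta)$ by a factor of order $p$. The reason is that an extra layer can multiply a function of sup-norm $\delta$ by any of $\delta^{-cp}$ orthogonal waves at bounded cost in norm. A matching upper bound shows that it can do no more.

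Earlier causal work with deep networks assumes a fixed dimension (Farrell et al., 2021) or a low-dimensional hierarchical structure (Du et al., 2021). Jiang et al. (2026) allow $p$ to grow but use one hidden layer. For fixed $p$ our class is Donsker, which is the setting of Hirshberg and Wager (2021). Sharp entropy and regression rates are known for shallow and spectral Barron classes in fixed dimension (Siegel and Xu, 2021; Ma and Yang, 2026).

Lower bounds for TEs and related functionals are known for Hölder classes (Robins et al., 2009), under approximate sparsity (Bradic et al., 2019), and in structure-agnostic models (Balakrishnan et al., 2023; Gu et al., 2026; Hu and Simchi-Levi, 2026). The last group takes a worst case over all nuisance functions or classes with given error budgets, so it does not determine the difficulty of a specified class. We know of no earlier necessary and sufficient condition on $p$ for networks with more than one hidden layer.

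Section 2 studies the network class. Section 3 introduces the parameters and the estimator. Section 4 gives the upper and lower bounds, Section 5 treats inference, and Section 6 concludes. All proofs are in the Appendix.

Throughout, $L\ge2$ and $B\ge1$ are fixed, $2\le p=p_n\le n$, and $n$ is large. Positive constants $c,C$ may depend on $L$, $B$, the loss and the number of treatments, but not on $n$ or $p$.

## 2 Deep ANNs and their local complexity

Let $\mathcal X=[-1,1]^p$ and $\sigma(t)=\max(t,0)$. Define
$$
\mathcal B_0=\{x\mapsto w_0+w^\top x:\ |w_0|+|w|_1\le1\},\qquad
\mathcal B_{\ell+1}=\overline{\operatorname{conv}}\{\pm\sigma(f):f\in\mathcal B_\ell\},
$$
with closure in the sup-norm. Let $\|f\|_{(\ell)}=\inf\{t>0:f\in t\mathcal B_\ell\}$. These are the tree-like spaces of E and Wojtowytsch (2020).

Consider a ReLU network with $L$ hidden layers in which the incoming weights of every unit in layer $u$, bias included, have $\ell_1$ norm at most $M_u$, where $M_u\ge1$. Whatever its width, it satisfies $\|f\|_{(L)}\le M_1\cdots M_{L+1}$. Conversely, such networks with all $M_u=1$ are dense in $\mathcal B_L$.

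Every $f\in\mathcal B_\ell$ is bounded by one and is 1-Lipschitz for the $\ell_\infty$ distance. Constants satisfy $\|1\|_{(\ell)}=1$. Since $f=\sigma(f)-\sigma(-f)$ and $\sigma\circ\sigma=\sigma$,
$$
\|f\|_{(\ell')}\le2\|f\|_{(\ell)}\quad\text{for all }\ell'\ge\ell.\tag{2.1}
$$

### 2.1 The effect of one more layer

Let $X_1,\dots,X_n$ be i.i.d. in $\mathcal X$. Write $\mathbb P_n$ for the sample average and $\|f\|_n^2=\mathbb P_nf^2$. With independent standard normal $\xi_i$, put
$$
\mathbb Z(f)=n^{-1/2}\sum_{i=1}^n\xi_if(X_i),\qquad
\psi_\ell(\delta)=\mathbb E_\xi\sup\{\mathbb Z(f):f\in\mathcal B_\ell,\ \|f\|_n\le\delta\}.
$$

**Assumption 1.** $X=\mu+\Gamma U$, where $U\in[-1,1]^q$, $q\le p^B$, and each row of $(\mu,\Gamma)$ has $\ell_1$ norm at most $B$. The law of $U$ has density at most $B$ with respect to some product probability measure.

None of these objects needs to be known. The assumption covers independent confounders with arbitrary marginals. It also covers linear factor models and stable autoregressions with bounded independent innovations.

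**Theorem 1.**

(i) *For every sample, every $0\le\ell<L$ and every $\eta\in(0,1]$,*
$$
\psi_{\ell+1}(\eta^{3p})\le2\psi_\ell(\eta)+C\eta\sqrt{\log p}.
$$

(ii) *Under Assumption 1, $\mathbb E\psi_L(n^{-1/8})\le C\omega_n$.*

(iii) *For every sample, $\psi_L(n^{-1/8})\le C\omega_n'$, where*
$$
\omega_n'=\min\left\{\frac{p^{L-1/2}(\log\log n)^{3/2}}{\log n},\ (\log p)^{1/2}\right\}.
$$

The proof is in Appendix A. Assumption 1 is used only for the first hidden layer.

## 3 Parameters of interest and the ANN-based estimator

The treatment $D$ takes values in $\{0,\dots,J\}$, with $J\ge1$. The potential outcomes $Y^*(d)$ lie in $[0,1]$. We observe $n$ independent copies of $(X,D,Y)$, where $Y=Y^*(D)$. Let $\mathcal L$ be one of the losses
$$
v^2,\qquad v\{\tau-1(v\le0)\},\qquad v^2|\tau-1(v\le0)|,
$$
with $\tau\in(0,1)$ fixed, and let $\mathcal L'$ be its left derivative. Following Ai et al. (2021) and CLMZ, define
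$$
\beta_d^*=\arg\min_\beta\mathbb E\mathcal L(Y^*(d)-\beta),\qquad\theta=\beta_1^*-\beta_0^*.
$$
The three losses give the average, quantile and asymmetric least squares TEs.

**Assumption 2.** $Y^*(d)\perp D\mid X$ for every $d$.

Write $D_d=1(D=d)$ and
$$
\pi_d^*(x)=\Pr(D=d\mid X=x),\qquad g_d^*=\log\frac{\pi_d^*}{1-\pi_d^*},\qquad
\mathcal E_d(x)=\mathbb E[\mathcal L'(Y^*(d)-\beta_d^*)\mid X=x].
$$

### 3.1 ANN-IPW estimator for general TEs

We fit the propensity score with the calibration loss of Tan (2020), and then apply inverse probability weighting (IPW):
$$
\widehat g_d\in\arg\min_{\|g\|_{(L)}\le2B}\mathbb P_n\{D_de^{-g(X)}+(1-D_d)g(X)\},\qquad\widehat\pi_d=\frac1{1+e^{-\widehat g_d}},\tag{3.1}
$$
$$
\widehat\beta_d\in\arg\min_{\beta\in[0,1]}\mathbb P_n\frac{D_d}{\widehat\pi_d(X)}\mathcal L(Y-\beta),\qquad\widehat\theta=\widehat\beta_1-\widehat\beta_0.\tag{3.2}
$$
Any measurable choice of minimizers is allowed. The ball in (3.1) is compact. By Carathéodory's theorem, applied layer by layer, the minimum is attained by a finite network.

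The radius in (3.1) is twice the radius assumed below for $g_d^*$. Enlarging a norm ball to remove plug-in bias is an idea used by Qiu et al. (2021) for the highly adaptive lasso.

## 4 Large sample properties

Let $S=(S_0,\dots,S_J)^\top$, where
$$
S_d=\frac{D_d}{\pi_d^*(X)}\{\mathcal L'(Y-\beta_d^*)-\mathcal E_d(X)\}+\mathcal E_d(X).
$$

**Assumption 3.** $\|g_d^*\|_{(L)}\le B$ and $\|\mathcal E_d\|_{(L)}\le B$ for every $d$.

**Assumption 4.** For each $d$ there is $H_d\in[1/B,B]$ such that
$$
|\mathbb E\mathcal L'(Y^*(d)-\beta_d^*-t)+H_dt|\le Bt^2\quad\text{for }|t|\le1/B.
$$
The smallest eigenvalue of $\mathbb ESS^\top$ is at least $1/B$.

Assumption 3 implies strict overlap. Assumption 4 is the usual identification and nondegeneracy condition. Let $\mathcal P_n$ be the set of laws satisfying Assumptions 1–4. The efficient influence function of $\beta_d^*$ is $S_d/H_d$ (Ai et al., 2021). The efficiency bound is $V=H^{-1}\mathbb E[SS^\top]H^{-1}$, where $H=\operatorname{diag}(H_0,\dots,H_J)$.

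### 4.1 Properties of the ANN-IPW estimator

**Theorem 2.** *Uniformly over $\mathcal P_n$,*
$$
\mathbb E\|\widehat g_d-g_d^*\|_{L^2(P)}^2\le\frac{C\omega_n}{\sqrt n},\qquad
\mathbb E|\widehat\beta_d-\beta_d^*|\le\frac{C(1+\omega_n)}{\sqrt n}.
$$
*If $\omega_n\to0$, then along every sequence of laws in $\mathcal P_n$,*
$$
\sqrt n(\widehat\beta_d-\beta_d^*)=H_d^{-1}\sqrt n\,\mathbb P_nS_d+o_P(1)\quad\text{for all }d,\tag{4.1}
$$
*and $V^{-1/2}\sqrt n(\widehat\beta-\beta^*)\to_d\mathcal N(0,I)$. Without Assumption 1, these statements hold with $\omega_n'$ in place of $\omega_n$.*

The proof is in Appendix B.

**Remark 1.** CLMZ fit $g_d^*$ by the logistic likelihood. Theorems 2–5 also hold for that criterion, over the same ball, if Assumption 3 is imposed on $\mathcal E_d/\pi_d^*$ in place of $\mathcal E_d$. The changes are given in Appendices B and C.

### 4.2 The lower bound and the threshold

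Let $P_0$ be the law under which $X$, $D$ and the potential outcomes are independent and uniform. It describes a randomized experiment with $\theta(P_0)=0$. Below, $B_0$ is a constant depending only on $J$ and $\mathcal L$.

**Theorem 3.** *Let $B\ge B_0$ and $\liminf\rho_n>0$. For large $n$ there is a prior $\Pi_n$ on finitely many laws $P\in\mathcal P_n$, each having uniform $X$ and satisfying*
$$
\theta(P)\le-\frac{c\,\omega_n}{\sqrt n},\qquad
\|g_1^*(P)-g_1^*(P_0)\|_{L^2}^2\ge\frac{c\,\omega_n}{\sqrt n},
$$
*such that the total variation distance between $\int P^{\otimes n}\,d\Pi_n(P)$ and $P_0^{\otimes n}$ tends to zero.*

The proof is in Appendix C. Theorems 2 and 3 together give the main result, proved in Appendix D.

**Theorem 4.** *Let $L\ge2$ and $B\ge B_0$. For each of the three losses,*
$$
\inf_{\widetilde\theta}\sup_{P\in\mathcal P_n}\mathbb E_P|\widetilde\theta-\theta(P)|\ \asymp\ \frac{1+\min\{\rho_n^{1/4},(\log p)^{1/2}\}}{\sqrt n}.
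$$
*In particular, the root-$n$ rate is attainable if and only if $\rho_n=O(1)$. Moreover, the following are equivalent.*

(a) *$p^{L-1}(\log\log n)^3=o(\log n)$.*

(b) *Some estimator satisfies (4.1) along every sequence of laws in $\mathcal P_n$.*

(c) *There are an estimator $\widetilde\theta$ and positive, uniformly bounded numbers $s_n(P)$ such that $\sqrt n\{\widetilde\theta-\theta(P)\}/s_n(P)\to_d\mathcal N(0,1)$ along every such sequence.*

By Theorems 2 and 3, condition (a) is also equivalent to estimability of the propensity scores at rate $o(n^{-1/4})$. In this model, therefore, neither cross-fitting nor higher-order bias correction can enlarge the efficient range of $p$.

**Remark 2.** The same arguments apply in fixed dimension. For fixed $p\ge192L$, the minimax mean squared error for $g_1^*$ lies between
$$
c_p\,n^{-1/2-C/p^L}\quad\text{and}\quad C_p\,n^{-1/2-c/p^L},
$$
where only $c_p$ and $C_p$ depend on $p$ (Appendix C.5). The familiar gain of order $1/p$ in the exponent for one hidden layer becomes a gain of order $1/p^L$.

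**Remark 3.** By (2.1), the model with parameters $(L,B)$ is contained in the model with parameters $(L',2B)$ for all $L'\ge L$. Suppose $B\ge2B_0$ and the depth diverges, however slowly. Then root-$n$ estimation is impossible with $(\log n)^a$ confounders, for every $a>0$.

## 5 Statistical inference

Let $W_1,\dots,W_n$ be i.i.d. weights, independent of the data, with mean one and variance one. Assume that their law is fixed and has compact support in $(0,\infty)$. For example, take $W_i=1/2$ with probability $4/5$ and $W_i=3$ otherwise. Let $\widehat\theta^W$ be obtained by giving observation $i$ the weight $W_i$ in (3.1) and (3.2), for all $d$.

**Theorem 5.** (i) *If $\rho_n\to0$, then along every sequence of laws in $\mathcal P_n$,*
$$
\sup_t\left|\Pr\{\sqrt n(\widehat\theta^W-\widehat\theta)\le t\mid\text{data}\}-\Pr\{\sqrt n(\widehat\theta-\theta)\le t\}\right|\to_P0.
$$

(ii) *Under the conditions of Theorem 3, let $I_n$ be any interval with $\liminf_n\inf_{P\in\mathcal P_n}P\{\theta(P)\in I_n\}\ge1-\alpha$. Then*
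$$
\liminf_nP_0\{\operatorname{length}(I_n)\ge c\,\omega_n/\sqrt n\}\ge1-2\alpha.
$$

The proof is in Appendix D. Part (ii) shows that an honest interval pays for depth even when the true nuisance functions are constant.

## 6 Conclusion

For norm-bounded ReLU networks with $L\ge2$ hidden layers, (1.2) is the exact limit on the number of confounders for efficient inference. A one-nuisance IPW estimator reaches this limit and remains rate optimal beyond it. Beyond the limit, the error increases by a factor of at most order $\sqrt{\log p}$, but uniformly valid root-$n$ normal inference is impossible.

Two questions remain open. Without Assumption 1, we locate the critical exponent of $\log n$ only between $1/(L-1/2)$ and $1/(L-1)$. We also make no claim that (3.1) can be solved in polynomial time.

## Appendix

## A Proof of Theorem 1

We use the Sudakov–Fernique comparison, Sudakov's minoration, Dudley's entropy bound and Gaussian concentration in their standard forms (Vershynin, 2018).

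Since $\sigma$ is a contraction and $0\in\mathcal B_\ell$, comparison gives $\psi_{\ell+1}(1)\le2\psi_\ell(1)$. Hence
$$
\psi_\ell(1)\le2^\ell\sqrt{2\log(2p+2)}.\tag{A.1}
$$
Let $\mathcal V$ be a linear space of functions on the sample. Let $\Pi$ be the orthogonal projection onto $\mathcal V$ for $\|\cdot\|_n$, and put $Y_f=\mathbb Z((I-\Pi)\sigma(f))$. Split each element of $\mathcal B_{\ell+1}$ into its projection and its residual. A linear functional has the same supremum on a set and on its closed convex hull, so
$$
\psi_{\ell+1}(\delta)\le\delta\sqrt{\dim\mathcal V}+\mathbb E_\xi\sup_{f\in\mathcal B_\ell}|Y_f|,\qquad\operatorname{sd}(Y_f-Y_{f'})\le\|f-f'\|_n.\tag{A.2}
$$
This way of localizing a convex hull goes back to Bousquet et al. (2002).

### A.1 Proof of part (i)

For $\eta>1/2$ the claim follows from (A.1). For $\eta\le1/2$, divide $\mathcal X$ into $\lceil\eta^{-2}\rceil^p\le\eta^{-4p}$ equal cubes. Let $\mathcal V$ consist of the functions constant on each cube. With $\delta=\eta^{3p}$, the first term in (A.2) is at most $\eta$. The Lipschitz property gives $\operatorname{sd}(Y_f)\le2\eta^2$ for all $f\in\mathcal B_\ell$.

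By Sudakov's minoration and (A.1), $\mathcal B_\ell$ is covered by $N$ balls of $\|\cdot\|_n$-radius $\eta$, centered in $\mathcal B_\ell$, with $\sqrt{\log N}\le C\sqrt{\log p}/\eta$. On the part of $\mathcal B_\ell$ in the ball with center $f_0$, comparison gives, for either sign,
$$
\mathbb E_\xi\sup(\pm Y_f)\le\mathbb E_\xi\sup\mathbb Z(f-f_0)\le2\psi_\ell(\eta),
$$
because $(f-f_0)/2\in\mathcal B_\ell$. Each of these $2N$ suprema is sub-Gaussian about its mean with parameter $2\eta^2$. Their maximum therefore has mean at most
$$
2\psi_\ell(\eta)+2\eta^2\sqrt{2\log(2N)}\le2\psi_\ell(\eta)+C\eta\sqrt{\log p}.\qquad\square
$$

### A.2 A noise sensitivity inequality

For a product measure $Q$ on a finite grid in $\mathbb R^q$, let $F=\sum_IF_I$ be the Hoeffding decomposition of $F$. Write $F^{\ge r}=\sum_{|I|\ge r}F_I$. The next lemma is a weighted version of the theorem of Peres (2004). The passage to product spaces follows Blais et al. (2010).

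**Lemma A.1.** *For all affine functions $\alpha_0,\alpha_1$ and integers $r\ge1$,*
$$
\|\{\sigma(\alpha_1)-\sigma(\alpha_0)\}^{\ge r}\|_{L^2(Q)}\le Cr^{-1/4}\|\alpha_1-\alpha_0\|_{L^2(Q)}.
$$

*Proof.* With $\alpha=\alpha_1-\alpha_0$, the difference equals $\int_0^1\alpha\,1\{\alpha_0+t\alpha>0\}\,dt$. It therefore suffices to treat $F=\alpha\iota$, where $\iota$ is the indicator of a halfspace.

First let $z$ be uniform on $\{-1,1\}^r$, and let $z^j$ be $z$ with coordinate $j$ flipped. We claim that
$$
\sum_{j=1}^r\mathbb E\{F(z)-F(z^j)\}^2\le C\sqrt r\,\mathbb E\alpha^2.\tag{A.3}
$$
After changing signs of coordinates, $\iota$ is nondecreasing in each of them. Write $\alpha=c_0+\sum_{j\ge1}c_jz_j$ and $\alpha_{(j)}=\alpha-c_jz_j$. Then
$$
|F(z)-F(z^j)|\le|\alpha_{(j)}|\,|\iota(z)-\iota(z^j)|+2|c_j|.
$$
By monotonicity, $\mathbb E\alpha_{(j)}^2\{\iota(z)-\iota(z^j)\}^2=2\mathbb E\,\iota z_j\alpha_{(j)}^2$. Also, with all sums over $j\ge1$,
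$$
\sum z_j\alpha_{(j)}^2=\alpha^2\sum z_j-2\alpha\sum c_j+\sum c_j^2z_j.
$$
By Cauchy–Schwarz and $\mathbb E\alpha^4\le3(\mathbb E\alpha^2)^2$, this has $L^1$ norm at most $(\sqrt3+3)\sqrt r\,\mathbb E\alpha^2$. This proves (A.3).

Now draw $U^+$ and $U^-$ independently from $Q$. Assign each of the $q$ coordinates independently and uniformly to one of $r$ blocks. Let $U(z)$ agree with $U^{z_j}$ on block $j$. Given the draws and the blocks, $U(z)$ is affine in $z$, so (A.3) applies to $F(U(z))$.

Unconditionally, $U(z)$ has law $Q$, and $U(z^j)$ resamples each coordinate independently with probability $1/r$. Averaging (A.3) thus gives
$$
2\sum_I\{1-(1-1/r)^{|I|}\}\|F_I\|_{L^2(Q)}^2\le Cr^{-1/2}\|\alpha\|_{L^2(Q)}^2.
$$
The factor in braces is at least $1-e^{-1}$ when $|I|\ge r$. $\square$

### A.3 Proof of parts (ii) and (iii)

If $p>\log n$, both $\omega_n$ and $\omega_n'$ have order $\sqrt{\log p}$, and (A.1) suffices. Let $p\le\log n$ and put
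$$
t=\frac{\log n}{8(3p)^{L-1}}\le\frac{\log n}{48}.
$$
Applying part (i) $L-1$ times gives
$$
\psi_L(n^{-1/8})\le C\psi_1(e^{-t})+Ce^{-t}\sqrt{\log p}.\tag{A.4}
$$

*Part (iii).* Let $r=1+\lfloor t/\log(p+1)\rfloor$, and let $\mathcal V$ be the polynomials of degree less than $r$. Then $\dim\mathcal V\le e^t$. By Jackson's theorem, $\sigma$ is within $C/r$ of a polynomial of degree less than $r$ on $[-1,1]$. Thus $\operatorname{sd}(Y_f)\le C/r$ on $\mathcal B_0$. The increments of $Y$ are bounded by the $\ell_1$ distance between coefficient vectors. Dudley's bound and (A.2) give
$$
\psi_1(e^{-t})\le e^{-t/2}+Cr^{-1}\sqrt{p\log(2r)}\le Ct^{-1}\sqrt p\,(\log\log n)^{3/2}.
$$
Combine this with (A.4) and (A.1).

*Part (ii).* As a function of $U$, each element of $\mathcal B_0$ is affine with coefficient norm at most $B$. At the cost of a factor $B$ in $\psi_1$, we may therefore work with $U$, in dimension $q\le(\log n)^B$.

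Let $m=\lceil(\log n)^{B+1}\rceil$. Round each coordinate of $U$ to the nearest multiple of $1/m$, and call the result $[U]$. The law of $[U]$ is at most $BQ$ for a product measure $Q$. Let
$$
r=1+\lfloor t/\log(4m^2)\rfloor\ge ct/\log\log n.
$$
Let $\mathcal V$ be spanned by the functions of fewer than $r$ coordinates of $[U]$. Then $\dim\mathcal V\le\{1+q(2m+1)\}^{r-1}\le e^t$.

Take a $1/n$-net $\mathcal N\ni0$ of $\mathcal B_0$ in the coefficient $\ell_1$ norm, with $\log|\mathcal N|\le(q+1)\log(3n)\le Cm$. For $\alpha,\alpha'\in\mathcal N$, put
$$
u_{\alpha,\alpha'}=\{\sigma(\alpha)-\sigma(\alpha')\}^{\ge r}([U]).
$$
Since $\|F_I\|_\infty\le2^{|I|}\|F\|_\infty$, we have $|u_{\alpha,\alpha'}|\le1+(1+2q)^{r-1}\le2n^{1/48}$. By Hoeffding's inequality, $\Delta_n=\max_{\alpha,\alpha'}|(\mathbb P_n-\mathbb E)u_{\alpha,\alpha'}^2|$ satisfies
$$
\mathbb E\Delta_n\le Cn^{1/24}\sqrt{m/n}\le Cm^{-2}.
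$$
Rounding changes $\sigma(\alpha)-\sigma(\alpha')$ by at most $1/m$, and the low-order part of the rounded function lies in $\mathcal V$. Lemma A.1 therefore gives
$$
\operatorname{Var}_\xi(Y_\alpha-Y_{\alpha'})\le(\|u_{\alpha,\alpha'}\|_n+m^{-1})^2\le Cr^{-1/2}\|\alpha-\alpha'\|_{L^2(Q)}^2+2(\Delta_n+m^{-2}).
$$
Compare $Y$ on $\mathcal N$ with the sum of two independent processes. The first is $Cr^{-1/4}$ times the isonormal process of $L^2(Q)$. The second consists of independent normal variables with variance $\Delta_n+m^{-2}$. This yields
$$
\mathbb E\max_{\alpha\in\mathcal N}|Y_\alpha|\le Cr^{-1/4}\sqrt{\log(2q+2)}+Cm^{-1/2}.
$$
Passing from $\mathcal N$ to $\mathcal B_0$ costs at most $n^{-1/2}$, because $|\mathbb Z(f)|\le|\xi|_2\|f\|_n$. By (A.2),
$$
\mathbb E\psi_1(e^{-t})\le Ct^{-1/4}(\log\log n)^{3/4}\le C\rho_n^{1/4}.
$$
The last term of (A.4) obeys the same bound. Together with (A.1), this proves (ii). $\square$

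## B Proof of Theorem 2

Put
$$
\epsilon_n=n^{-1/2}\,\mathbb E\psi_L(n^{-1/8})+n^{-3/4}\log p.
$$
By Theorem 1, $\epsilon_n\le C\omega_n/\sqrt n$ under Assumption 1, and $\epsilon_n\le C\omega_n'/\sqrt n$ in general.

We use the offset symmetrization of Liang et al. (2015). We also use the following contraction inequality (Meir and Zhang, 2003, Lemma 5). If $\varepsilon_i$ are independent random signs, the maps $\phi_i$ are $K$-Lipschitz, and $A$ is any bounded functional, then
$$
\mathbb E_\varepsilon\sup_f\Big\{A(f)+\sum_i\varepsilon_i\phi_i(f(X_i))\Big\}\le\mathbb E_\varepsilon\sup_f\Big\{A(f)+K\sum_i\varepsilon_if(X_i)\Big\}.
$$

**Lemma B.1.** *Let $O_i$ be i.i.d. vectors containing $X_i$. Suppose that, for $|t|\le3B$, the function $F(o,t)$ is $K$-Lipschitz in $t$, $F(o,0)=0$, and $\mathbb E[F(O,t)\mid X]\le-t^2/K$. Then*
$$
\mathbb E\sup_{f\in3B\mathcal B_L}\mathbb P_nF(O,f(X))\le C_K\epsilon_n.
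$$
*Also, $\mathbb E\sup_{f\in3B\mathcal B_L}\{\|f\|_{L^2(P)}^2-2\|f\|_n^2\}\le C\epsilon_n$.*

*Proof.* Let $\Xi$ be the supremum in the definition of $\psi_L(n^{-1/8})$. Since $\mathcal B_L$ is convex and contains zero, $\mathbb Z(f)\le\Xi(1+n^{1/8}\|f\|_n)$ on $\mathcal B_L$. By (A.1) and concentration, $\mathbb E\Xi^2\le C\log p$. Jensen's inequality allows us to replace $\varepsilon_i$ by $\sqrt{\pi/2}\,\xi_i$. Maximizing over $\|f\|_n$ then gives, for any $a>0$,
$$
\mathbb E\sup_{f\in\mathcal B_L}\{\mathbb P_n\varepsilon f-a\|f\|_n^2\}\le C_a(n^{-1/2}\mathbb E\Xi+n^{-3/4}\mathbb E\Xi^2)\le C_a\epsilon_n.\tag{B.1}
$$
For the first claim, center $F$ conditionally on $X$. Symmetrize with copies $O_i'$ drawn independently given $X_i$, and contract. The expected supremum is at most $\mathbb E\sup\{2K\mathbb P_n\varepsilon f-\|f\|_n^2/K\}$, and (B.1) applies after rescaling.

For the second claim, take an independent sample with average $\mathbb P_n'$, and write
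$$
\mathbb P_n'-2\mathbb P_n=\tfrac32(\mathbb P_n'-\mathbb P_n)-\tfrac12(\mathbb P_n'+\mathbb P_n).
$$
Symmetrization gives the bound $\mathbb E\sup\mathbb P_n(3\varepsilon f^2-f^2)$. Now contract and use (B.1). $\square$

We prove the theorem with observation weights $W_i$, which are either all one or as in Section 5. Fix $d$ and drop it from the notation, so that $D$ now denotes $D_d$. Put
$$
\Delta=\widehat g-g^*\in3B\mathcal B_L,\qquad\pi_t=(1+e^{-g^*-t})^{-1},\qquad\varphi_t=\mathcal L'(Y-\beta^*-t).
$$

**Step 1: nuisance rate and balance.** For $h\in B\mathcal B_L$, the function $g^*+h$ is feasible in (3.1). The first-order condition gives
$$
\mathbb P_nW(D/\widehat\pi-1)(h-\Delta)\le0.
$$
Let $R_n=\sup_{h\in B\mathcal B_L}|\mathbb P_nW(D/\widehat\pi-1)h|$. The ball is symmetric, so $R_n\le\mathbb P_nW(D/\widehat\pi-1)\Delta$. For $|t|\le3B$,
$$
\mathbb E[W(D/\pi_t-1)t\mid X]=(1-\pi^*)(e^{-t}-1)t\le-2ct^2.
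$$
Lemma B.1 with $F=W(D/\pi_t-1)t+ct^2$ yields
$$
\mathbb E\{R_n+c\|\Delta\|_n^2\}\le C\epsilon_n.\tag{B.2}
$$
The second part of the lemma gives the stated $L^2(P)$ rate.

**Step 2: the estimating function at the truth.** Let $\widehat M(t)=\mathbb P_nWD\varphi_t/\widehat\pi$. Then
$$
\widehat M(0)-\mathbb P_nWS=\mathbb P_nW(D/\widehat\pi-1)\mathcal E+\mathbb P_nG(O,\Delta(X)),
$$
where $G(O,t)=WD(\varphi_0-\mathcal E)(1/\pi_t-1/\pi^*)$. The first term is at most $R_n$ in absolute value. The function $G$ has conditional mean zero, so Lemma B.1 applies to $\pm G-t^2$. With (B.2), this gives
$$
\mathbb E|\widehat M(0)-\mathbb P_nWS|\le C\epsilon_n.\tag{B.3}
$$

**Step 3: risk.** The objective in (3.2) is convex and has subgradient $-\widehat M(t)$ at $\beta^*+t$. Hence, for $t>0$, the event $\widehat\beta>\beta^*+t$ implies $\widehat M(t)\ge0$.

The variable $D(\varphi_0-\varphi_t)$ is bounded and nonnegative. By overlap and Assumption 4, its mean is at least $ct$ for $0<t\le t_0=1/(2B^2)$. Since $W/\widehat\pi\ge c$, the multiplicative Chernoff bound gives
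$$
\Pr(\widehat\beta-\beta^*>t)\le\Pr(\widehat M(0)\ge ct)+e^{-cnt},\qquad0<t\le t_0.
$$
The lower tail is treated in the same way. Integrate over $t\in(0,1]$, using the bound at $t_0$ for $t>t_0$. Since $\mathbb ES=0$, (B.3) gives $\mathbb E|\widehat\beta-\beta^*|\le C(n^{-1/2}+\epsilon_n)$.

**Step 4: linear expansion.** Suppose $\epsilon_n=o(n^{-1/2})$, and let $t=u/\sqrt n$ with $u$ fixed. The difference $\varphi_0-\varphi_t$ is bounded and has constant sign, so $\mathbb ED(\varphi_0-\varphi_t)^2\le C|t|$. By Chebyshev's inequality,
$$
\mathbb P_nWD(\varphi_0-\varphi_t)/\pi^*=Ht+o_P(n^{-1/2}).
$$
By Cauchy–Schwarz and (B.2), replacing $\pi^*$ by $\widehat\pi$ changes this by $\|\Delta\|_nO_P(n^{-1/4})=o_P(n^{-1/2})$. Therefore
$$
\sqrt n\,\widehat M(u/\sqrt n)=\sqrt n\,\mathbb P_nWS-Hu+o_P(1).
$$
The first term on the right is tight, and $H\in[1/B,B]$. Applying the subgradient argument of Step 3 on a fine finite grid of values of $u$ gives
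$$
\sqrt n(\widehat\beta-\beta^*)=H^{-1}\sqrt n\,\mathbb P_nWS+o_P(1).\tag{B.4}
$$
With $W\equiv1$ this is (4.1). The scores are bounded, so Lindeberg's theorem gives joint normality. $\square$

*Changes for Remark 1.* In Step 1, replace $D/\pi_t-1$ by $D-\pi_t$. In Step 2, the first term becomes $\mathbb P_nW(D-\widehat\pi)\mathcal E/\pi^*$, and
$$
G(O,t)=W\{D\varphi_0(1/\pi_t-1/\pi^*)+(\pi_t-\pi^*)\mathcal E/\pi^*\}.
$$
Its conditional mean is $\mathcal E(\pi_t-\pi^*)^2/(\pi_t\pi^*)=O(t^2)$. Lemma B.1 then applies to $\pm G-Ct^2$.

## C Proof of Theorem 3

In this appendix, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to the uniform law on $\mathcal X$. We construct a random network $F$ with $\|F\|_2^2\ge c\,\omega_n/\sqrt n$ that cannot be detected from $n$ observations. Detection is ruled out by the second moment method (Ingster and Suslina, 2003).

### C.1 Two norm inequalities

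A *trigonometric mixture of mass $m$ and frequency $R$* is a function $\int\cos(a^\top x+b)\,d\mu(a,b)$, where $\mu$ has total variation at most $m$ and is supported on $|a|_1\le R$. Under products, masses multiply and frequencies add.

**Lemma C.1.** (a) *Such a mixture satisfies $\|f\|_{(1)}\le3m(1+R)^2$.*

(b) *For every $\ell$,*
$$
\|fg\|_{(\ell+1)}\le8\{\|f\|_{(\ell)}\|g\|_\infty+\|f\|_\infty\|g\|_{(\ell)}\}.
$$

*Proof.* (a) As in Klusowski and Barron (2018), use Taylor's formula. For $|z|\le R$,
$$
\cos(z+b)=\cos b-z\sin b-\int_0^R\{\sigma(z-t)\cos(b+t)+\sigma(-z-t)\cos(b-t)\}\,dt.
$$
With $z=a^\top x$, the norm is at most $1+2R+3R^2$.

(b) We have $f^2=2\int_0^{\|f\|_\infty}\{\sigma(f-t)+\sigma(-f-t)\}\,dt$. Hence $\|f^2\|_{(\ell+1)}\le8\|f\|_\infty\|f\|_{(\ell)}$. Normalize $f$ and $g$ to have sup-norm one and use $4fg=(f+g)^2-(f-g)^2$, as in Yarotsky (2017). $\square$

### C.2 Adding a layer

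Choose $L$ disjoint groups of $p_0=\lfloor p/L\rfloor$ coordinates. Fix $v,\lambda>0$.

A *system of depth $\ell$ and size $T$*, with constant $K$, is a finite collection of random functions $G_a$, indexed by labels $a$. Each has finitely many realizations and depends only on the first $\ell$ groups. We require four properties.

- **(S1)** Every realization has integral zero, $\|G\|_2^2=v/T$, and $\|G\|_\infty\le2T^{-1/4}$.
- **(S2)** Realizations with different labels are orthogonal.
- **(S3)** Independent copies with the same label satisfy $\mathbb E\exp\{\lambda T^2|\langle G_a,G_a'\rangle|\}\le8$.
- **(S4)** For every $r\ge1$, any product of $r$ realizations has $\|\cdot\|_{(\ell)}\le K^r$.

The next lemma increases the size without changing $v$ or $\lambda$.

**Lemma C.2.** *Suppose a system of depth $\ell\ge1$ and integer size $T$ has at least $16pN^2$ labels, where $N$ is a positive integer.*

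(a) *There is a random function $F$ whose realizations have integral zero, satisfy (S4), and have $\|F\|_2^2=v/(NT)$. Independent copies satisfy*
$$
\mathbb E\exp\{\lambda(NT)^2|\langle F,F'\rangle|\}\le1+1/p.
$$

(b) *Suppose also that $\ell<L$, that $N\ge\max\{T,p^{16}\}$, and that $N$ exceeds a constant depending only on $K$. Then there is a system of depth $\ell+1$ and size $NT$ with at least $(NT)^{p_0/32}$ labels. Its constant depends only on $K$.*

*Proof.* (a) Form $N$ disjoint sets of $16pN$ labels. Independently for each $j\le N$, draw a uniform label $a_j$ from set $j$, a realization $G_j$ with that label, and a random sign $\varepsilon_j$. Put
$$
F=N^{-1}\sum_{j=1}^N\varepsilon_jG_j.
$$
The integral and the $L^2$ norm follow from (S1) and (S2). A product of realizations of $F$ is an average of signed products of the $G$'s, which gives (S4).

By (S2), $N^2|\langle F,F'\rangle|\le\sum_j|\langle G_j,G_j'\rangle|$. The summands are independent, and the $j$th vanishes unless $a_j=a_j'$. By (S3), the exponential moment is at most $\{1+8/(16pN)\}^N\le1+1/p$.

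(b) Write $T_+=NT$. By (S4), $F$ is $K$-Lipschitz. Condition on the $G_j$, and apply Hoeffding's inequality to the signs at the centers of $T_+^p$ equal cubes. With probability at least $1/2$,
$$
\|F\|_\infty\le T^{-1/4}\sqrt{8\log(4T_+^p)/N}+K/T_+\le T_+^{-1/4}.
$$
The last inequality holds for large $N$, because $T_+\le N^2$ and $p\le N^{1/16}$. Let $\widetilde F$ have the law of $F$ conditioned on $\|F\|_\infty\le T_+^{-1/4}$.

Let $A=\lfloor T_+^{1/16}\rfloor\ge T_+^{1/32}$. For $a\in\{1,\dots,A\}^{p_0}$, define $\chi_a(x)=\sqrt2\cos(\pi a^\top x)$ on the coordinates of group $\ell+1$. These functions are orthonormal, and $|a|_1\le pA\le T_+^{1/8}$. The new system is
$$
G_a^+=\chi_a\widetilde F.
$$
The two factors depend on disjoint coordinates, which gives (S1) and (S2). Conditioning multiplies the exponential moment in (a) by at most four, which gives (S3).

For (S4), let $f$ be a product of $r$ realizations of $\widetilde F$, and let $g$ be a product of $r$ functions $\chi_a$. Then $\|f\|_{(\ell)}\le K^r$, $\|f\|_\infty\le T_+^{-1/4}$ and $\|g\|_\infty\le2^{r/2}$. By Lemma C.1(a) and (2.1),
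$$
\|g\|_{(\ell)}\le6\cdot2^{r/2}(1+\pi rT_+^{1/8})^2.
$$
The powers of $T_+$ cancel in Lemma C.1(b), so $\|fg\|_{(\ell+1)}\le K_+^r$ with $K_+$ depending only on $K$. $\square$

### C.3 The first layer

The construction below uses sparse sinusoids and directions with $k^2$ entries equal to $1/k$. Both devices appear, separately, in the regression lower bounds of Klusowski and Barron (2017).

**Lemma C.3.** *Let $p$ be large and let $k$ be an integer with $32\le k\le(\log p)^3$. There is a system of depth one and size one, with at least $p^{3k}$ labels and an absolute constant $K$, for which*
$$
v\asymp k^{-5/2},\qquad\lambda\asymp k^{9/2}\log p.
$$

*Proof.* Take two disjoint halves of the first group, each with $p_1=\lfloor p_0/2\rfloor$ coordinates. Put $s=10k$.

*Labels.* A uniform $s$-subset of the first half meets a given $s$-subset in more than $s/2$ points with probability at most $2^s(s/p_1)^{s/2}\le p^{-3k}$. Greedy selection therefore gives $p^{3k}$ subsets $I$ whose pairwise intersections have at most $s/2$ points. These are the labels.

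*Functions.* Write $\operatorname{sinc}t=\sin t/t$. For $u\in[0.99,1.01]$, the number $\varrho=\operatorname{sinc}(\pi u)$ is the mean of $e^{i\pi ux_j}$, and $|\varrho|\le1/99$. Expand
$$
\prod_{j\in I}e^{i\pi ux_j}=\prod_{j\in I}\{\varrho+(e^{i\pi ux_j}-\varrho)\}.
$$
Delete all terms with at most $s/2$ centered factors, and let $\Phi_{I,u}$ be the real part of what remains. The deleted part is a trigonometric mixture of frequency $4s$ and mass at most
$$
2^s\{|\varrho|(1+|\varrho|)\}^{s/2}\le4^{-s}.
$$
Fix a smooth probability density $\nu$ with support in $[0.99,1.01]$. Let $R$ be a uniform $k^2$-subset of the second half, and put $\Sigma_R=k^{-1}\sum_{j\in R}x_j$. The random function with label $I$ is
$$
G_{I,R}=\frac1k\int\Phi_{I,u}\sin(u\Sigma_R)\,\nu(u)\,du.
$$
It has integral zero and sup-norm at most $2/k$. If $I'\ne I$, every retained term of $\Phi_{I,u}$ has a centered factor outside $I'$. This gives (S2).

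*Inner products.* The bound on the deleted part gives
$$
\left|\langle\Phi_{I,u},\Phi_{I,u'}\rangle-\tfrac12\operatorname{sinc}^s(\pi(u-u'))\right|\le4^{1-s}.
$$
We use $1-t^2/6\le\operatorname{sinc}t\le e^{-t^2/6}$ for $|t|\le\pi$. It implies
$$
\frac1{3\sqrt s}\le\iint\operatorname{sinc}^s(\pi(u-u'))\,\nu(u)\nu(u')\,du\,du'\le\frac C{\sqrt s}.
$$
For the lower bound, divide $[0.99,1.01]$ into $\lceil\sqrt s\rceil$ equal intervals. Two independent draws from $\nu$ fall in the same interval with probability at least $1/\lceil\sqrt s\rceil$, and the sinc power then exceeds $0.99$.

With $j=|R\cap R'|$, direct calculation gives
$$
\langle\sin(u\Sigma_R),\sin(u'\Sigma_{R'})\rangle
=\frac12\Big(\operatorname{sinc}\frac uk\operatorname{sinc}\frac{u'}k\Big)^{k^2-j}
\Big(\operatorname{sinc}^j\frac{u-u'}k-\operatorname{sinc}^j\frac{u+u'}k\Big).
$$
This lies in $[0,j/k^2]$, and it is at least $1/5$ when $R=R'$. Consequently
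$$
v:=\|G_{I,R}\|_2^2\asymp k^{-5/2},\qquad|\langle G_{I,R},G_{I,R'}\rangle|\le C_1k^{-9/2}j.
$$
By symmetry $v$ does not depend on $(I,R)$, so (S1) holds. Set $\lambda=k^{9/2}\log p/(2C_1)$. Then (S3) follows from
$$
\mathbb Ep^{j/2}\le\sum_i\binom{k^2}i\Big(\frac{k^2}{p_1}\Big)^ip^{i/2}=\Big(1+\frac{k^2\sqrt p}{p_1}\Big)^{k^2}\le2.
$$

*Network norms.* Each $G_{I,R}$ is a trigonometric mixture of mass $2/k$ and frequency $Ck$. By Lemma C.1(a), a product of $r\ge2$ realizations has norm at most $3(2/k)^r(1+Crk)^2\le K^r$.

For $r=1$, let $\zeta(t)=\int\sin(ut)\nu(u)\,du$. This is a Schwartz function, so $\zeta(t)=\int\sigma(t-z)\zeta''(z)\,dz$ and $\|\zeta(a^\top x)\|_{(1)}\le C(1+|a|_1)$. Without the deletion, $kG_{I,R}$ would equal
$$
\tfrac12\zeta\Big(\Sigma_R+\pi\sum_{j\in I}x_j\Big)+\tfrac12\zeta\Big(\Sigma_R-\pi\sum_{j\in I}x_j\Big),
$$
which has norm at most $Ck$. The deleted part adds at most $Ck^24^{-s}$. This proves (S4). $\square$

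### C.4 Completion of the proof

**The random network.** Since $\liminf\rho_n>0$, we have $\log p\ge L^{-1}\log\log n$ for large $n$. In particular $p\to\infty$. Put
$$
b=\lfloor p_0/64\rfloor,\qquad k=32+\left\lceil\frac{\log n}{b^{L-1}\log p}\right\rceil.
$$
Then $k=O(\log^2p)$, so Lemma C.3 applies and $1\le\lambda\le n$. Moreover,
$$
v\sqrt\lambda\asymp k^{-1/4}\sqrt{\log p}\ge c\,\omega_n.\tag{C.1}
$$

Let $T_0=1$, let $T_1$ be a power of two in $[p^k,2p^k]$, and let $T_{i+1}=T_i^b$ for $i\ge1$. The choice of $k$ ensures $T_L\ge n$.

We claim that for each $1\le i\le L$ there is a system of depth $i$ and size $T_{i-1}$ with at least $16p(T_i/T_{i-1})^2$ labels. Lemma C.3 gives this for $i=1$. For the induction step, apply Lemma C.2(b) with $N=T_i/T_{i-1}\ge\max\{T_{i-1},p^{16}\}$. The number of new labels is at least
$$
T_i^{p_0/32}\ge T_i^{2b}\ge16p(T_{i+1}/T_i)^2.
$$

Let $T_*$ be the least power of two with $\lambda T_*^2\ge n$. Then $T_*\le2\sqrt{n/\lambda}\le T_L$. Let $\ell\ge1$ be the first index with $T_\ell\ge T_*$. Apply Lemma C.2(a) at depth $\ell$ with $N=T_*/T_{\ell-1}$. By (2.1) and (C.1), the resulting $F$ has integral zero and satisfies
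$$
\|F\|_2^2=\frac v{T_*}\ge\frac{c\,\omega_n}{\sqrt n},\qquad
\|F^r\|_{(L)}\le2K^r\ \ (r\ge1),\qquad
\mathbb Ee^{n|\langle F,F'\rangle|}\le1+\frac1p.\tag{C.2}
$$
Here $K$ depends only on $L$. Put $h=\kappa F$, with a constant $\kappa\in(0,1/2]$ so small that
$$
\sum_{r\ge1}r\|h^r\|_{(L)}\le1/4.\tag{C.3}
$$

**The laws.** As in Robins et al. (2009), we perturb treatment and outcome in the same direction. Under $P_h$, let $X$ be uniform, and let $D$ and the potential outcomes be independent given $X$. Set
$$
\pi_1^*=\frac{1+h}{J+1},\qquad\pi_0^*=\frac{1-h}{J+1},\qquad\pi_d^*=\frac1{J+1}\quad(d\ge2).
$$
For $d\ne1$, let $Y^*(d)$ be uniform given $X$. Let $Y^*(1)$ have conditional density $1+\vartheta(X)(2y-1)$, where $\vartheta=h/(1+h)$. Since $h$ has integral zero,
$$
\bar\vartheta:=\mathbb E\vartheta(X)=-\mathbb E\frac{h^2}{1+h}\le-\frac45\|h\|_2^2.
$$

**Membership in $\mathcal P_n$.** Assumptions 1 and 2 hold by construction. Define
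$$
a_0(\beta)=\int_0^1\mathcal L'(y-\beta)\,dy,\qquad a_1(\beta)=\int_0^1\mathcal L'(y-\beta)(2y-1)\,dy.
$$
For each of the three losses, $0<a_1\le1$ on $(0,1)$. Since $|\bar\vartheta|\le1/4$, the function $a_0+\bar\vartheta a_1$ is a polynomial on $[0,1]$ with bounded coefficients and derivative in $[-C,-c]$. Its root $\beta_1^*$ stays in a compact subinterval of $(0,1)$. These bounds depend only on $\mathcal L$.

All conditional outcome densities are at least $3/4$. The conditional variances of $\mathcal L'(Y^*(d)-\beta_d^*)$ are therefore bounded below. The matrix $\mathbb ESS^\top$ dominates the diagonal matrix of their expectations. This verifies Assumption 4.

The nuisance functions that depend on $h$ are
$$
g_1^*=\log\frac{1+h}{J-h},\qquad g_0^*=\log\frac{1-h}{J+h},\qquad\mathcal E_1=a_1(\beta_1^*)(\vartheta-\bar\vartheta).
$$
Expanding in powers of $h$ and using (C.3) bounds their norms by a constant depending only on $J$. The same holds for $\mathcal E_1/\pi_1^*$, as needed for Remark 1. Hence $P_h$ and $P_0$ belong to $\mathcal P_n$ for $B\ge B_0$.

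**Separation.** The parameter $\beta_0^*$ is the root of $a_0$. At that point, $a_0+\bar\vartheta a_1$ equals $\bar\vartheta a_1(\beta_0^*)\le-c\|h\|_2^2$. The bound on the derivative gives $\theta(P_h)\le-c\|h\|_2^2$. Also $|g_1^*+\log J|\ge c|h|$. Both separations now follow from (C.2).

**Indistinguishability.** For one observation,
$$
\frac{dP_h}{dP_0}=1+h(X)Z,\qquad Z=2Y1(D=1)-1(D=0).
$$
Under $P_0$, the variable $Z$ is independent of $X$, has mean zero, and satisfies $|Z|\le2$. Let $\Pi_n$ be the law of $P_h$. The chi-squared divergence of the mixture from $P_0^{\otimes n}$ satisfies
$$
1+\chi^2=\mathbb E_{h,h'}\{1+\mathbb E_0Z^2\langle h,h'\rangle\}^n\le\mathbb Ee^{4n\kappa^2|\langle F,F'\rangle|}\le1+1/p.
$$
The total variation distance is at most $1/(2\sqrt p)$, which tends to zero. $\square$

### C.5 Proof of Remark 2

For the upper bound, apply Theorem 1(i) $L$ times and use $\psi_0(\eta)\le\eta\sqrt{p+1}$. This gives $\epsilon_n\le C_pn^{-1/2-1/\{8(3p)^L\}}$. Step 1 of Appendix B then applies.

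For the lower bound, note that $b\ge3$. Let $A$ be a power of two in $[n^{1/b^L},2n^{1/b^L}]$. Replace Lemma C.3 by the nonrandom system $G_a=(pA)^{-2}\chi_a$, for $a\in\{1,\dots,A\}^{p_0}$, on the first group. It satisfies (S1)–(S4) with size one and $v=1/\lambda=(pA)^{-4}$.

Repeat Appendix C.4 with $T_1=A^b$. Then $T_L\ge n$, and the squared separation is at least
$$
cv\sqrt{\lambda/n}\ge c_pn^{-1/2-2/b^L}.
$$
The total variation distance is at most $1/(2\sqrt p)<1/2$. Le Cam's testing inequality completes the proof. $\square$

## D Proofs of Theorems 4 and 5

**Theorem 4.** The upper bound on the risk is Theorem 2. Along those $n$ with $\rho_n\ge1$, the lower bound follows from Theorem 3 and Le Cam's inequality.

For the remaining $n$, it suffices to prove the bound $c/\sqrt n$. Compare $P_0$ with the law that changes only the density of $Y^*(1)$, to $1+n^{-1/2}(2y-1)$. Both laws lie in $\mathcal P_n$. Their $n$-fold products have bounded chi-squared divergence, and their values of $\theta$ differ by at least $c/\sqrt n$.

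If $\rho_n\to\infty$ along a subsequence, then $p\to\infty$ along it. Hence $\omega_n=O(1)$ if and only if $\rho_n=O(1)$.

Theorem 2 gives (a)$\Rightarrow$(b), and Lindeberg's theorem gives (b)$\Rightarrow$(c). Suppose that (c) holds and (a) fails. Pass to a subsequence on which $\rho_n$, and hence $\omega_n$, is bounded away from zero. By (c), $P_0(\widetilde\theta\ge0)\to1/2$.

On the support of $\Pi_n$, we have $-\sqrt n\,\theta(P)/s_n(P)\ge\epsilon$ for some $\epsilon>0$. Since (c) holds along every sequence of laws,
$$
\limsup_n\int P(\widetilde\theta\ge0)\,d\Pi_n(P)\le\Pr\{\mathcal N(0,1)\ge\epsilon\}<1/2.
$$
This contradicts the total variation statement of Theorem 3. $\square$

**Theorem 5.** (i) Subtract (4.1) from the weighted expansion (B.4):
$$
\sqrt n(\widehat\theta^W-\widehat\theta)=\sqrt n\,\mathbb P_n(W-1)(S_1/H_1-S_0/H_0)+o_P(1).
$$
By Markov's inequality, the remainder is also negligible conditionally on the data, in probability. Given the data, the summands are independent, centered and bounded. Their average variance differs by $o_P(1)$ from $\operatorname{Var}(S_1/H_1-S_0/H_0)$, which is bounded away from zero. The Berry–Esseen theorem and Theorem 2 give the claim.

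(ii) Under the mixture, $I_n$ meets $(-\infty,-c\,\omega_n/\sqrt n]$ with probability at least $1-\alpha-o(1)$. By Theorem 3, the same is true under $P_0$. Under $P_0$, the interval also contains zero with probability at least $1-\alpha-o(1)$. Intersecting the two events gives the claim. $\square$
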